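# Persistently Ill-Conditioned Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any square matrix can be moved to distance $\varepsilon$ from singularity by a perturbation of norm $\varepsilon$. We show that this fails for conic linear systems, and determine by how much. In Euclidean norms, there are two polyhedral cones in $\mathbf R^n$ over which *every* system has condition number at least $(n/\log n)^{1/4}/10$. Conversely, every inclusion governed by a closed convex process on Euclidean $\mathbf R^n$ lies within $\varepsilon$ of one whose distance to ill-posedness is at least of order $\varepsilon(\log n/n)^{1/4}$. For processes between Hilbert spaces of which only the smaller, finite, dimension $k$ is prescribed, the sharp order is $\varepsilon k^{-1/4}$.

**Mathematics Subject Classifications:** Primary: 15A12, 90C31; Secondary: 52A23, 65F35.

**Key words:** condition number, conic linear system, convex process, distance to ill-posedness, random polytope, Gaussian width.

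## 1. Introduction

Consider a square system $Fx=b$, with Euclidean norms. The singular value decomposition tells us two things about it. A perturbation of norm $\|F^{-1}\|^{-1}$ suffices to make $F$ singular: this is the Eckart–Young theorem. In the other direction, a perturbation of norm $\varepsilon$ suffices to place $F$ at distance at least $\varepsilon$ from the singular matrices. Thus ill-conditioning is never persistent.

Renegar [12] extended the first fact to conic linear systems, and Lewis [11] to inclusions

$$b\in\Phi(x),\quad x\in X,$$

where $\Phi\colon X\to Y$ is a *closed convex process*, a set-valued map whose graph is a closed convex cone. We ask how much of the second fact survives. Throughout, $X$ and $Y$ are nonzero real Hilbert spaces, so any obstruction is due to the cone and not to the norms.

As in [11], we measure a perturbation $(A,y)\in L(X,Y)\times Y$ by $\|A\|\vee\|y\|$, where $\vee$ denotes max. The *distance to inconsistency* $\rho(\Phi,b)$ is the infimum of this measure over perturbations for which $b+y\in(\Phi+A)(x)$ has no solution. The *distance to consistency* $\bar\rho(\Phi,b)$ is the infimum over those for which it has one. At least one of the two vanishes, and

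$$\delta(\Phi,b)=\rho(\Phi,b)\vee\bar\rho(\Phi,b)$$

is the *distance to ill-posedness*. How large can a perturbation of size $\varepsilon$ make $\delta$?

For linear equations the answer is at least of order $\varepsilon$. In Section 2 we construct cones in $\mathbf R^n$ for which it is $O(\varepsilon(\log n/n)^{1/4})$, and rectangular examples, of smaller dimension $k$, for which it is $O(\varepsilon k^{-1/4})$. The remaining sections show that no closed convex process does worse, up to absolute constants (Theorem 6.2). In particular the logarithm in the square case is necessary.

The closest earlier work we know concerns random data. Dunagan, Spielman and Teng [6] prove polynomial bounds on the condition number of a linear program after a Gaussian perturbation. Amelunxen and Bürgisser [1] bound the Grassmann condition number of a Gaussian matrix over an arbitrary regular cone, and Amelunxen and Lotz [2] study systems with two cones through Gordon's inequality. A Gaussian perturbation alone cannot give our bounds: scaled to norm $\varepsilon$ and added to the zero matrix, it leaves a least singular value of order $\varepsilon/n$ [7]. We know of no earlier estimate of either kind given here.

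The letter $C$ denotes an absolute constant that may change from line to line. Constants with subscripts are absolute and fixed.

## 2. Bad Cones

Fix closed convex cones $C_X\subset X$ and $C_Y\subset Y$. The *conic linear system* with data $(A,b)$ is

$$b-Ax\in C_Y,\quad x\in C_X.$$

It corresponds to the process equal to $Ax+C_Y$ on $C_X$ and empty elsewhere. Its *condition number* is $(\|A\|\vee\|b\|)/\delta$. We write $D^+$ for the cone of vectors having nonnegative inner product with all of $D$.

**LEMMA 2.1** (Certificates).

(i) *If $x\in C_X$ and $\|x\|\ge1$, then $\bar\rho\le\operatorname{dist}(-Ax,C_Y)$.*

(ii) *If $v\in C_Y^+$ and $\|v\|\ge1$, then $\rho\le\operatorname{dist}(A^*v,C_X^+)\vee\langle v,b\rangle$.*

*Proof.* (i) Write $-Ax=c+e$ with $c\in C_Y$. For $t>0$, add to $A$ the map $\langle x,\cdot\rangle(e+b/t)/\|x\|^2$. Then $tx$ is a solution. Let $t\to\infty$.

(ii) A rank-one change of norm at most $\operatorname{dist}(A^*v,C_X^+)$ arranges $A^*v\in C_X^+$. Moving $b$ along $-v$ arranges $\langle v,b\rangle<0$. Then $\langle v,b-Ax\rangle<0$ for all $x\in C_X$, so the system is inconsistent. □

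Our first example borrows Gluskin's idea [8] that no linear map can align two independent random polytopes.

**THEOREM 2.2** (Square systems). *For each $n\ge2$ there are polyhedral cones $C_X,C_Y\subset\mathbf R^n$ such that all data $(A,b)$ satisfy*

$$\delta\le10\,(\log n/n)^{1/4}\,(\|A\|\vee\|b\|).$$

*Proof.* Let $\eta=(100\log n/n)^{1/4}$. The cones $C_X=X$, $C_Y=\{0\}$ always give $\delta\le\|A\|\vee\|b\|$, so we may assume $\eta\le1$.

Let $e_0$ be the first coordinate vector. Choose $p_i,q_i$ ($1\le i\le n^3$) independently and uniformly from the vectors with first coordinate zero and other coordinates $\pm(n-1)^{-1/2}$. Consider the following property.

> (P) Whenever $\|A\|\le1$, some $p_i$ satisfies $|\langle Ap_i,q\rangle|\le\eta^2$ for all $q\in\{e_0,q_1,q_2,\dots\}$.

Fix $A$ and the vectors $q_j$. By Hoeffding's inequality, a given $p_i$ violates these inequalities, with $\eta^2/2$ in place of $\eta^2$, with probability at most

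$$2(n^3+1)\exp(-(n-1)\eta^4/8)\le1/2.$$

The unit ball of operators has an $n^{-1/2}$-net of size at most $(3\sqrt n)^{n^2}$, and $n^{-1/2}\le\eta^2/2$. Hence (P) fails with probability at most $(3\sqrt n)^{n^2}2^{-n^3}<1/2$. We can therefore fix vectors for which (P) holds, and also holds with the two families interchanged.

Define

$$C_X=\operatorname{cone}\{\eta e_0\pm p_i\},\qquad C_Y=\big(\operatorname{cone}\{\eta e_0\pm q_j\}\big)^+.$$

By scaling, suppose $\|A\|\vee\|b\|\le1$. With $p_i$ given by (P), we have $(\eta+\eta^2)e_0-Ap_i\in C_Y$. So $x=\eta e_0+p_i$ satisfies $\operatorname{dist}(-Ax,C_Y)\le3\eta$.

Symmetrically, for some $j$, both vectors $v=\eta e_0\pm q_j$ satisfy $\operatorname{dist}(A^*v,C_X^+)\le3\eta$. One of them has $\langle v,b\rangle\le\eta$. Lemma 2.1 now gives $\delta\le3\eta$. □

When one dimension is much larger than the other, a simpler example removes the logarithm.

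**PROPOSITION 2.3** (Long systems). *Suppose $X$ and $Y$ have finite dimensions $k$ and $N\ge k^{3/2}$, in either order. There are polyhedral cones such that all data satisfy $\delta\le3k^{-1/4}(\|A\|\vee\|b\|)$.*

*Proof.* We may assume $k\ge4$ and $\|A\|\vee\|b\|\le1$. Put $\eta=k^{-1/4}$, and write the larger space as $\mathbf R\times\mathbf R^{N-1}$, with basis $e_0,e_1,\dots$. Let

$$D=\{(t,x):\eta\|x\|_1\le t\},\qquad\text{so that}\qquad D^+=\{(s,u):\|u\|_\infty\le\eta s\}.$$

Any contraction $B$ from a $d$-dimensional Euclidean space to $\mathbf R^N$ satisfies $\|Bv\|_\infty\le d^{-1/2}$ for some unit vector $v$. Indeed, if $B$ is injective, then an extreme point of $\{v:\|Bv\|_\infty\le1\}$ has $d$ active constraints, and hence norm at least $\sqrt d$.

If $\dim Y=k$, take $C_X=D$ and $C_Y=\{0\}$. Some $i\ge1$ has $\|Ae_i\|^2\le k/(N-1)$, and $x=\eta e_0+e_i$ shows $\bar\rho\le3\eta$. Some unit vector $v$ orthogonal to $b$ and $Ae_0$ has $\|A^*v\|_\infty\le(k-2)^{-1/2}$, which shows $\rho\le(k-2)^{-1/2}/\eta\le2\eta$.

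If $\dim X=k$, take $C_X=X$ and $C_Y=D^+$, and apply the same two choices to $A^*$. The certificate $v=\eta e_0\pm e_i$ is given the sign for which $\langle v,b\rangle\le\eta$. □

## 3. Homogenization

We now work towards the converse. Let $K\subset X\times Y$ be a closed convex cone, with polar $K^\circ=-K^+$. For $G\in L(X,Y)$ define

$$\tau(G)=\inf\{\|y+Gx\|:(x,y)\in K,\ \|x\|=1\},$$

$$\sigma(G)=\inf\{\|u-G^*v\|:(u,v)\in K^\circ,\ \|v\|=1\}.$$

For conic linear systems these are the restricted singular values of [2]. The two are interchanged by replacing $(K,X,Y,G)$ with $(K^\circ,Y,X,-G^*)$, with the factors of $K^\circ$ reversed. We call this *the symmetry*.

Following [11], let $\Phi_b(x,t)=\Phi(x)-tb$ for $t\ge0$, with empty values for $t<0$. We give $X\times\mathbf R$ its Hilbert norm.

**LEMMA 3.1** (Moduli). *Let $K$ be the graph of $\Phi_b$, and write $G(x,t)=Ax-ty$. Then $\|A\|\vee\|y\|\le\|G\|$ and*

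$$\delta(\Phi+A,b+y)\ge(\sigma(G)\vee\tau(G))/\sqrt2.$$

*Proof.* The first inequality is clear. Since $\Phi_b+G=(\Phi+A)_{b+y}$, we may take $G=0$ in the second.

If $b+y'\in(\Phi+A')(x)$, then $y'-A'x\in\Phi_b(x,1)$. Hence

$$\tau(0)(1+\|x\|^2)^{1/2}\le(\|A'\|\vee\|y'\|)(1+\|x\|),$$

and so $\bar\rho\ge\tau(0)/\sqrt2$.

Next we use norm duality (compare [3]). Let $B$ be the unit ball of $X\times\mathbf R$, and suppose $y'\notin\Phi_b(B)$. Separating $K$ from the weakly compact set $B\times\{y'\}$ gives $(u,v)\in K^\circ$ with $\langle v,y'\rangle>\|u\|$, so $\|y'\|>\sigma(0)$. By [11, Thm 4.5], $\rho$ is the supremum of the radii of balls about zero contained in the image under $\Phi_b$ of $\{\|x\|+|t|\le1\}$. Thus $\rho\ge\sigma(0)/\sqrt2$. □

If no small $G$ makes $\sigma\vee\tau$ large, then both $K$ and $K^\circ$ contain approximate solutions for every small $G$. We record this in a form that can pass to subspaces.

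Given closed subspaces $X_0\subset X$ and $Y_0\subset Y$, a subscript $0$ on a vector denotes its orthogonal projection onto $X_0$, $Y_0$ or $X_0\times Y_0$. A subscript $\perp$ denotes the remainder.

**DEFINITION 3.2** (Traps). Fix $\kappa>0$ and $M\ge1$, and let $G\in L(X_0,Y_0)$ have norm at most one. A *primal witness* for $G$ is a vector $z=(x,y)\in K$ with

$$\|z\|\le M,\qquad\|x_0\|=1,\qquad\|y+Gx_0\|\le\kappa.$$

A *dual witness* for $G$ is a vector $w=(u,v)\in K^\circ$ with

$$\|w\|\le M,\qquad\|v_0\|=1,\qquad\|u-G^*v_0\|\le\kappa.$$

We call $(K,X_0,Y_0)$ a *$(\kappa,M)$-trap* if, for every such $G$,

- each $\ell\in K^\circ$ admits a primal witness $z$ with $|\langle\ell,z\rangle|\le\kappa\|\ell\|$, and
- each $\ell\in K$ admits a dual witness $w$ with $|\langle\ell,w\rangle|\le\kappa\|\ell\|$.

The subspaces of a trap are necessarily nonzero. Notice that witnesses satisfy $\|y_\perp\|\le\kappa$ and $\|u_\perp\|\le\kappa$.

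We say a witness $z$ *respects* $\ell$ if $|\langle\ell,z\rangle|\le2\kappa\|\ell\|$. All inner products between $K$ and $K^\circ$ have the same sign. By adding normalized vectors, we see that in a trap, for every $G$, some witness respects any *two* prescribed vectors of the opposite cone.

The extra constraint in the definition costs nothing.

**LEMMA 3.3** (A free constraint). *If $0<c\le1/7$, and $\sigma(G)\vee\tau(G)<c$ whenever $\|G\|\le2$, then $(K,X,Y)$ is a $(7c,3)$-trap.*

*Proof.* By the symmetry it suffices to find primal witnesses. Let $\|G\|\le1$, let $\ell=(\ell_1,\ell_2)\in K^\circ$ have norm at most one, and put $a=\ell_1-G^*\ell_2$.

Choose $(u,v)\in K^\circ$ with $\|v\|=1$ and $\|u-G^*v\|<c$. The map $G+\langle a,\cdot\rangle v/2$ has norm at most two. So there is $z=(x,y)\in K$ with $\|x\|=1$ and

$$y+Gx=r-sv/2,\qquad\text{where } s=\langle a,x\rangle\text{ and }\|r\|<c.$$

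Polarity gives

$$0\ge\langle u-G^*v,x\rangle+\langle v,y+Gx\rangle\ge-2c-s/2,$$

$$0\ge\langle\ell,z\rangle=s(1-\langle\ell_2,v\rangle/2)+\langle\ell_2,r\rangle.$$

Hence $-4c\le s\le2c$. It follows that $\|y+Gx\|\le3c$, $\|z\|\le3$, and $|\langle\ell,z\rangle|\le|s|+\|y+Gx\|\le7c$. □

## 4. Small Width

The *Gaussian width* of a bounded subset $W$ of a Euclidean space is $\omega(W)=\mathbf E\sup_{x\in W}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Linear maps satisfy $\omega(HW)\le\|H\|\,\omega(W)$. By Sudakov's inequality, $W$ can be partitioned into at most $\exp(C\omega(W)^2/r^2)$ sets of diameter at most $r$. For both facts see [10, Ch. 3].

We first show that, apart from sets of small width, witnesses lie in two complementary subspaces. The proof smooths the projection of a Gaussian vector onto a cone, a device used for other purposes in [9].

**LEMMA 4.1** (Linearization). *Suppose $d=\dim(X_0\times Y_0)<\infty$, $M\ge1$ and $0<\kappa M\le1$. There are vectors $\ell\in K^\circ$ and $\ell'\in K$, and an orthogonal decomposition $X_0\times Y_0=E\oplus F$, such that the sets*

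$$S=\{z\in K:\|z_0\|\le1,\ \|x_\perp\|\le M,\ \|y_\perp\|\le\kappa,\ |\langle\ell,z\rangle|\le\kappa\|\ell\|\},$$

$$S'=\{w\in K^\circ:\|w_0\|\le1,\ \|v_\perp\|\le M,\ \|u_\perp\|\le\kappa,\ |\langle\ell',w\rangle|\le\kappa\|\ell'\|\}$$

*satisfy $\omega(P_FS)\vee\omega(P_ES')\le10(\kappa M)^{1/4}\sqrt d$. Here $P$ denotes orthogonal projection.*

*Proof.* Put $s=(\kappa/M)^{1/2}$ and $\eta=(\kappa M)^{1/2}$, and define

$$D(x,y)=(x_0+sx_\perp,\ y_0+s^{-1}y_\perp).$$

The cone $DK$ has polar $D^{-1}K^\circ$. For a standard Gaussian vector $g$ in $X_0\times Y_0$, write $g=p(g)+q(g)$, where $p$ and $q$ are the projections onto these two cones. Let $\mu=\mathbf Ep(g)=-\mathbf Eq(g)$, and set $\ell=-D\mu\in K^\circ$ and $\ell'=D^{-1}\mu\in K$. Both have norm at most $\sqrt d/s$.

In the Hermite expansion of $q$, the constant term is $-\mu$. Call the linear term $Hg$. For $0<\lambda\le1$, averaging $q(\lambda g+(1-\lambda^2)^{1/2}g')$ over an independent copy $g'$ multiplies the term of degree $j$ by $\lambda^j$. The average stays in the cone, and $\mathbf E\|q(g)\|^2\le d$. Therefore

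$$-\mu+\lambda Hg+r(g)\in D^{-1}K^\circ,\qquad\mathbf E\|Hg\|^2\le d,\qquad\mathbf E\|r(g)\|^2\le\lambda^4d.$$

For $z\in S$ we have $\|(Dz)_\perp\|\le2\eta$, $\|Dz\|\le2$, and $|\langle\mu,Dz\rangle|\le\eta\sqrt d$. Pair $Dz$ with the vector above, and write $H_0g=(Hg)_0$. This gives

$$\langle z_0,H_0g\rangle\le\eta\sqrt d/\lambda+2\|r(g)\|/\lambda+2\eta\|Hg\|.$$

With $\lambda=\sqrt\eta$, the expected supremum over $z\in S$ is at most $5\sqrt{\eta d}$. The same argument with $p$ gives the same bound for $\langle w_0,(I-H_0)g\rangle$ over $w\in S'$.

The map $g\mapsto q(g)_0$ is Lipschitz, and is the gradient of $\operatorname{dist}(\cdot,DK)^2/2$ on $X_0\times Y_0$. By Gaussian integration by parts, $H_0$ is the expected Hessian of this function, and so is symmetric. Let $F$ be its spectral subspace for eigenvalues at least $1/2$, and let $E$ be the orthogonal complement of $F$ in $X_0\times Y_0$. On $X_0\times Y_0$, the projection $P_F$ factors through $H_0$, and $P_E$ through $I-H_0$, in each case by a map of norm at most two. The result follows. □

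A change of variables now transfers the small width to the witnesses themselves.

**PROPOSITION 4.2** (Small width). *There is a constant $C_1\ge12$ with the following property. Consider a $(\kappa,M)$-trap whose subspaces have dimension at most $N$, with $\kappa M\le1/C_1$. Then there is a $(C_1\kappa,C_1M)$-trap $(\tilde K,X_0,Y_0)$, whose subspaces again have dimension at most $N$, together with a vector $\tilde\ell\in\tilde K^\circ$ and a set $W\subset X_0$ containing zero, such that*

$$\omega(W)\le C(\kappa M)^{1/4}\sqrt N$$

*and every primal witness of the new trap respecting $\tilde\ell$ has $x_0\in W$.*

*Proof.* Apply Lemma 4.1. Either $\dim E\le\dim Y_0$ or $\dim F\le\dim X_0$, and by the symmetry we may assume the former. Extend $E$ to a subspace $\Lambda\subset X_0\times Y_0$ of dimension $\dim Y_0$.

The singular value decomposition gives $\Lambda$ an orthonormal basis $(c_ix^i,s_iy^i)$ with $c_i,s_i\ge0$. Here the $y^i$ form an orthonormal basis of $Y_0$, and the $x^i$ with $c_i>0$ are orthonormal. Let $G_1$ map each such $x^i$ to $y^i/2$, and vanish on their orthogonal complement.

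Since $s_i+c_i/2\ge1/2$, the map $(x,y)\mapsto y+G_1x$ from $\Lambda$ to $Y_0$ has an inverse of norm at most two. Let $L$ be the first component of this inverse. Then

$$\Pi(x,y)=x-L(y+G_1x)$$

vanishes on $\Lambda$, and $\|\Pi\|\le4$.

Write $y'=y+G_1x_0$ and $u'=u-G_1^*v_0$, and define

$$R(x,y)=(x-Ly_0',\ 8y'),\qquad R'(u,v)=(8u',\ v+L^*u_0').$$

These maps and their inverses have norm at most $C$, and $\langle Rz,R'w\rangle=8\langle z,w\rangle$. So $\tilde K=RK$ has polar $R'K^\circ$.

Given $G\in L(X_0,Y_0)$ with $\|G\|\le1$, set

$$H=(8I-GL)^{-1}G=G(8I-LG)^{-1},$$

so that $\|H\|\le1/6$. Let $z$ be a primal witness for $G_1+H$, with residual $r=y'+Hx_0$. Then

$$8y'+G(x_0-Ly_0')=8r-GLr_0,\qquad\|x_0-Ly'_0\|\ge1-2(1/6+\kappa)\ge1/2.$$

Similarly, a dual witness for $G_1+H$, with residual $r=u'-H^*v_0$, satisfies

$$8u'-G^*(v_0+L^*u_0')=8r-G^*L^*r_0,\qquad\|v_0+L^*u_0'\|\ge1/2.$$

After normalizing the images of these witnesses, we see that $(\tilde K,X_0,Y_0)$ is a $(C_1\kappa,C_1M)$-trap for a suitable $C_1$.

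Finally, let $\tilde\ell=R'\ell$, and let $Rz$ be a primal witness of the new trap respecting $\tilde\ell$. Its projection onto $X_0\times Y_0$ has norm at most three. The map $R$ preserves $X_0\times Y_0$, and acts on the orthogonal complement by $(x_\perp,y_\perp)\mapsto(x_\perp,8y_\perp)$. Hence $z\in CS$. The $X_0$-component of $Rz$ is $\Pi z_0=\Pi P_Fz$, so we may take $W=C\,\Pi P_FS$. □

## 5. Few Directions

Next we show that if the primal witnesses have small width, then the dual witnesses concentrate near a subspace of low dimension. We quote three standard results.

- If $f$ is $L$-Lipschitz, then $\mathbf P(f(g)\le\mathbf Ef(g)-s)\le e^{-s^2/2L^2}$ for $s\ge0$ [10, Ch. 1].
- A standard Gaussian matrix with at most $N$ rows and columns has norm at most $3\sqrt N$, except with probability at most $e^{-N/2}$ [5].
- (Restricted invertibility [4], in the form [13].) Any nonzero matrix $V$ with $T$ columns has a set of at least $\lfloor\|V\|_F^2/(4\|V\|^2)\rfloor$ columns whose least singular value is at least $\|V\|_F/(2\sqrt T)$. Here $\|\cdot\|_F$ is the Frobenius norm.

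The following estimate is the source of the logarithm.

**LEMMA 5.1** (Missing a simplex). *For $a\ge0$, let*

$$\Delta=\{\xi\in\mathbf R^j:\xi\le0,\ \|\xi\|_1\le aj\},\qquad\theta=\mathbf P(g_1\ge a+3)/2.$$

*Then every $s\in\mathbf R^j$ satisfies*

$$\mathbf P\big(\operatorname{dist}(g+s,\Delta)\le\theta\sqrt j\big)\le e^{-\theta^2j/2}.$$

*Proof.* The event implies both $\sum(g_i+s_i)\ge-(a+1)j$ and $\sum(g_i+s_i)^+\le\theta j$. If the $s_i$ have average below $-(a+2)$, the first inequality has probability at most $e^{-j/2}$. Otherwise Jensen's inequality gives

$$\mathbf E\sum(g_i+s_i)^+\ge j\,\mathbf E(g_1-a-2)^+\ge2\theta j.$$

This sum is a $\sqrt j$-Lipschitz function of $g$, so concentration applies. □

**PROPOSITION 5.2** (Few directions). *There is a constant $C_0$ with the following property. Let $(K,X_0,Y_0)$ be a $(\kappa,M)$-trap, and let $T\le N$ be positive integers with $\dim X_0\le N$. Suppose every primal witness respecting some fixed $\ell\in K^\circ$ has $x_0\in W$, where $0\in W\subset X_0$ and*

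$$\frac{\omega(W)}{\sqrt T}+\kappa M\le\frac TN\exp\big(-C_0(1+\kappa^4N)\big).\tag{5.3}$$

*Then $(K,X_0,Y_1)$ is a $(4\kappa,2M)$-trap for some subspace $Y_1\subset Y_0$ of dimension less than $T$.*

*Proof.* The set $W$ contains zero and a unit vector, so $\omega(W)\ge1/3$. Thus (5.3) implies

$$T\ge\tfrac19\exp\big(2C_0(1+\kappa^4N)\big),\qquad\kappa M\le T/N.\tag{5.4}$$

In particular we may assume $T\ge256$.

*Step 1: a greedy family.* We choose dual witnesses $w^i=(u^i,v^i)$ one at a time, for any maps $G$, keeping their sum under control as in the perceptron argument. Given $w^1,\dots,w^i$, let $f^i$ be the projection of $-(w^1+\dots+w^i)$ onto $K$, and let $V_i$ be the span of $v_0^1,\dots,v_0^i$. We start with $f^0=0$ and $V_0=\{0\}$. The next witness must respect $f^i$ and satisfy $\|P_{V_i}v^{i+1}\|<1/2$.

Suppose this is impossible for some $i<T$. Then every dual witness respecting $f^i$ has $\|P_{V_i}v\|\ge1/2$. Such a witness can be chosen to respect one further vector. Rescaling it shows that $(K,X_0,V_i)$ is a $(4\kappa,2M)$-trap, as required.

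So assume that $T$ witnesses have been chosen. We derive a contradiction.

Since $\|f^i\|$ is the distance from $-(w^1+\dots+w^i)$ to $K^\circ$, we have

$$\|f^{i+1}\|^2\le\|f^i-w^{i+1}\|^2\le\|f^i\|^2+4\kappa\|f^i\|+M^2.$$

Summing gives $\max_i\|f^i\|\le4\kappa T+M\sqrt T$. Moreover $-\sum w^i-f^T\in K^\circ$, so $-f^T\in K^\circ$. Any primal witness $z$ respecting $-f^T$ therefore satisfies

$$\sum_i|\langle z,w^i\rangle|\le\langle z,f^T\rangle\le2\kappa(4\kappa T+M\sqrt T).\tag{5.5}$$

*Step 2: a random perturbation.* Let $V$ have the columns $v_0^i$. Its squared singular values have sum $T$ and product at least $(3/4)^T$. At most $T/16$ of them exceed $16$, and these have product at most $16^{T/16}$. By the arithmetic–geometric mean inequality, the others sum to at least $T/2$.

Project $V$ onto the left singular vectors belonging to these others, and apply restricted invertibility. We obtain a set $J$ of $j\ge T/256$ indices such that the columns $v_0^i$ ($i\in J$) have least singular value at least $1/3$. Hence there is a map $Q\colon\mathbf R^J\to Y_0$ with $\|Q\|\le3$ and $\langle Q\xi,v^i\rangle=\xi_i$ for $i\in J$.

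Let $\Gamma\colon X_0\to\mathbf R^J$ be standard Gaussian. Whenever $\|\Gamma\|\le3\sqrt N$, the map $G=-Q\Gamma/(9\sqrt N)$ has norm at most one. It then has a primal witness $z=(x,y)$ respecting both $\ell$ and $-f^T$. Put $\xi=(\langle z,w^i\rangle)_{i\in J}$. Then

$$9\sqrt N\,\xi=\Gamma x_0+9\sqrt N\,(Ux_0+m),\tag{5.6}$$

where $U$ has the rows $u_0^i$, and

$$m_i=\langle x_\perp,u_\perp^i\rangle+\langle y+Gx_0,v^i\rangle.$$

We have $\|U\|_F^2\le4j$. The vector $m$ lies in the set

$$\mathcal M=\big\{(\langle x',u^i_\perp\rangle+\langle y',v^i\rangle)_{i\in J}:\|x'\|\le M,\ \|y'\|\le\kappa\big\},$$

which is independent of $\Gamma$ and has width at most $2\kappa M\sqrt j$.

By polarity, (5.4) and (5.5), the vector (5.6) lies in the simplex $\Delta$ of Lemma 5.1, with $a=C(1+\kappa^2\sqrt N)$. The corresponding $\theta$ satisfies

$$\theta\ge\exp\big(-C(1+\kappa^4N)\big).\tag{5.7}$$

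*Step 3: a union bound.* Let $r=10^{-3}\theta^2\sqrt{T/N}$. Split $U=U_1+U_2$ according to whether singular values are at most $1/r$ or larger. We use three partitions.

- Partition $W$ into at most $\exp(C\omega(W)^2/r^4)$ sets of diameter at most $r^2$.
- Partition $\mathcal M$ into at most $\exp(C\kappa^2M^2j/r^2)$ sets of diameter at most $r$.
- The image of the unit ball under $U_2$ is an ellipsoid with semiaxes $s_i>1/r$. By comparing volumes, partition it into at most $\prod(6s_i/r)$ sets of diameter at most $r$. Here $\sum\log(6s_i/r)\le2\sum s_i\le2r\sum s_i^2\le8rj$.

If $C_0$ is large enough, then (5.3) and (5.7) show that the product of these three cardinalities is at most $e^{\theta^2j/4}$. Choosing representatives, we obtain at most this many pairs $(\hat x,\hat m)$, independent of $\Gamma$ and with $\|\hat x\|=1$. For every unit vector $x_0\in W$ and every $m\in\mathcal M$, one of these pairs satisfies

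$$\|x_0-\hat x\|\le r,\qquad\|U(x_0-\hat x)\|\le2r,\qquad\|m-\hat m\|\le r.$$

Thus, whenever $\|\Gamma\|\le3\sqrt N$, one of the vectors $\Gamma\hat x+9\sqrt N(U\hat x+\hat m)$ lies within $30r\sqrt N\le\theta\sqrt j$ of $\Delta$. Each $\Gamma\hat x$ is a standard Gaussian vector, so Lemma 5.1 gives

$$1-e^{-N/2}\le e^{-\theta^2j/4}.$$

For large $C_0$ this contradicts (5.4) and (5.7). □

## 6. Distance to Ill-Posedness

The last two propositions shrink a trap by any prescribed factor, while its parameters grow only by an absolute one. This limits how accurate a trap can be.

**PROPOSITION 6.1** (Accuracy of traps). *There are absolute constants $\gamma_0,\gamma_1>0$ such that:*

(i) *every $(\kappa,M)$-trap with $k=\min(\dim X_0,\dim Y_0)<\infty$ has $\kappa M\ge\gamma_0k^{-1/4}$;*

(ii) *every $(\kappa,3)$-trap whose subspaces have dimension at most $N$, where $N\ge2$, has $\kappa\ge\gamma_1(\log N/N)^{1/4}$.*

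*Proof.* (i) Fix an integer $C_2\ge4e^{4C_0}$, and put $\beta=(64C_1^2)^{-4}$. We choose $\gamma_0$ small in terms of these constants. Take a counterexample with $k$ minimal. By the symmetry, $k=\dim X_0$. Let $N=C_2k$. Since $\kappa M<\gamma_0k^{-1/4}$, we may assume $(4C_1\kappa)^4N\le1$.

First apply Proposition 5.2 with $T=N$, $\ell=0$, and $W$ the unit ball of $X_0$. Its width is at most $\sqrt k$, so (5.3) holds for small $\gamma_0$. We obtain a $(4\kappa,2M)$-trap whose subspaces have dimension at most $N$.

Next apply Proposition 4.2. This gives a $(4C_1\kappa,2C_1M)$-trap with a set $W$ of width at most $C\gamma_0^{1/4}\sqrt N$.

Finally apply Proposition 5.2 with $T=\lceil\beta k\rceil$. The left side of (5.3) is at most $C\gamma_0^{1/4}(C_2/\beta)^{1/2}+8C_1^2\gamma_0$, and the right side is at least $e^{-2C_0}\beta/C_2$. So (5.3) holds for small $\gamma_0$. The resulting trap has a subspace of dimension less than $\beta k$, and the product of its parameters is $\beta^{-1/4}\kappa M$. It is a smaller counterexample, a contradiction.

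(ii) Choose $\gamma_1$ with $C_0(C_1\gamma_1)^4\le1/100$. By (i), after decreasing $\gamma_1$, it suffices to consider large $N$. Suppose $\kappa<\gamma_1(\log N/N)^{1/4}$, so that $\kappa\le N^{-1/5}$.

Proposition 4.2 gives a $(C_1\kappa,3C_1)$-trap with $\omega(W)\le CN^{-1/20}\sqrt N$. Take $T=\lceil N^{49/50}\rceil$. The left side of (5.3) is then at most $CN^{-4/100}$, and the right side is at least $e^{-C_0}N^{-3/100}$. So Proposition 5.2 gives a $(4C_1\kappa,6C_1)$-trap with a subspace of dimension less than $N^{49/50}$. By (i),

$$24C_1^2\kappa\ge\gamma_0N^{-49/200},$$

which is false for large $N$. □

Combining this with the examples of Section 2 gives the main theorem. For integers $n,m\ge2$, define

$$\psi(n,m)=\inf_{\Phi,\,b,\,\varepsilon}\ \sup_{\|A\|\vee\|y\|\le\varepsilon}\ \frac{\delta(\Phi+A,b+y)}{\varepsilon}.$$

The infimum runs over closed convex processes from Euclidean $\mathbf R^n$ to Euclidean $\mathbf R^m$, vectors $b\in\mathbf R^m$, and $\varepsilon>0$.

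**THEOREM 6.2** (Persistence of ill-conditioning). *There is an absolute constant $\gamma>0$ such that the following hold.*

(i) *Let $\Phi\colon X\to Y$ be a closed convex process between nonzero Hilbert spaces, with $k=\min(\dim X,\dim Y)$ finite. For every $b\in Y$ and $\varepsilon>0$, some perturbation with $\|A\|\vee\|y\|\le\varepsilon$ satisfies*

$$\delta(\Phi+A,b+y)\ge\gamma\varepsilon k^{-1/4}.$$

(ii) *For every $n\ge2$,*

$$\gamma(\log n/n)^{1/4}\le\psi(n,n)\le10(\log n/n)^{1/4}.$$

(iii) *For all $n,m\ge2$, with $k=\min(n,m)$,*

$$\gamma k^{-1/4}\le\psi(n,m)\le10(\log k/k)^{1/4}.$$

*If also $\max(n,m)\ge k^{3/2}$, then $\psi(n,m)\le3k^{-1/4}$.*

*All the upper bounds are witnessed by conic linear systems over polyhedral cones.*

*Proof.* Replacing $(\Phi,b)$ by a positive multiple, we may assume $\varepsilon=2$. Let $K$ be the graph of $\Phi_b$. Homogenization increases the dimension of the domain by one, which affects only the constants.

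By Lemma 3.3 and Proposition 6.1(i), some $G$ with $\|G\|\le2$ makes $\sigma(G)\vee\tau(G)$ at least an absolute multiple of $k^{-1/4}$. When both dimensions equal $n$, Proposition 6.1(ii) with $N=n+1$ improves this to an absolute multiple of $(\log n/n)^{1/4}$. Lemma 3.1 now gives all the lower bounds.

For the upper bounds, take the cones of Theorem 2.2 or Proposition 2.3, with zero data. To extend the square example to unequal dimensions, replace $C_X$ by $C_X\times\{0\}$ or $C_Y$ by $C_Y\times\mathbf R^{m-k}$. Consistency then depends only on the original $k\times k$ block of the data, so the same bound holds. □

Thus the exponent is $1/4$ for every shape of system, and the exact order is known for square systems and for long ones. When $\max(n,m)$ is much larger than $k$ but smaller than $k^{3/2}$, our bounds differ by a factor of order at most $(\log k)^{1/4}$. We have not determined where in this range the logarithm disappears.
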